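\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\tz}{\tilde z}
\newcommand{\tw}{\tilde w}

\begin{document}
\title{One inequality for both loops of the restart accelerated gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Liang's theorem that the restart accelerated composite gradient method has optimal iteration-complexity for convex smooth composite optimization. The proof rests on one lemma: if each step of an accelerated scheme satisfies the basic inequality of a proximal step, then so does the whole run, with a larger stepsize. For the outer loop, this conclusion is the convergence rate. For the inner loop, its quadratic terms cancel and leave the certificate required for a restart. Neither the convergence theory of the accelerated hybrid proximal extragradient framework nor the minimization of an aggregate lower model is needed.
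\end{abstract}

\section{Introduction}\label{sec:intro}

Accelerated gradient methods \cite{BT,Nes} attain the optimal rate of convergence for the convex smooth composite optimization (CSCO) problem
\begin{equation}\label{eq:main}
\phi_*:=\min_{x\in\R^n}\{\phi(x):=f(x)+h(x)\}.
\end{equation}
Here $f:\R^n\to\R$ is convex with an $L$-Lipschitz gradient, $h$ is proper, closed and convex with an available proximal mapping, and the minimum is attained.

In practice these methods are often restarted \cite{OC}, or used as subroutines of an accelerated proximal point method \cite{CJJS,LMH}. The restart accelerated composite gradient (ACG) method of Liang \cite{L25} does both. It runs ACG on a proximal subproblem with stepsize $\lam$, and restarts when the relative error test of the accelerated hybrid proximal extragradient (A-HPE) framework \cite{MS} is passed. Let $d_0$ be the distance from the initial point to the solution set. The main theorem of \cite{L25} states that, for any $1/L\le\lam\le d_0^2/\bar\varepsilon$, the method reaches accuracy $\bar\varepsilon$ in ${\cal O}(\sqrt L d_0/\sqrt{\bar\varepsilon})$ ACG iterations. The simplest proof we know of is in the December 2026 revision \cite{L26}, where the theorem is Corollary 2.10. That proof has three components: an estimate sequence analysis of ACG, a model gap identity from \cite{BL}, and the convergence theorem for A-HPE from \cite{MS}.

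Our contribution is a proof in which one lemma does the work of all three. If $\psi$ is $\mu$-strongly convex and $y=p$ is its proximal point with center $c$ and stepsize $1/L$, then
\begin{equation}\label{ineq:prox}
\psi(y)+\frac{L+\mu}{2}\|u-p\|^2-\frac L2\|u-c\|^2\le\psi(u)\qquad\forall u\in\R^n.
\end{equation}
We call \eqref{ineq:prox} the \emph{prox inequality}, and we allow $y\ne p$. Lemma~\ref{lem:key} shows that acceleration turns $j$ prox inequalities with stepsize $1/L$ into a single one with stepsize at least $(j+1)^2/(4L)$. The two loops of restart ACG are the same recursion with different parameters, so the theorem follows from two applications of this lemma.

The ingredients have precedents. The proof of Lemma~\ref{lem:key} is the usual potential argument, close to that of Kong, Melo and Monteiro \cite[Lemmas 2.3--2.6]{KMM}; see \cite{BTB} for a potential analysis of A-HPE. The closed-form $\varepsilon$-subgradient in Proposition~\ref{prop:inner} is, up to a shift, that of \cite[Lemma 2.11]{KMM}. It is shown in \cite{MS} that a variant of FISTA fits the A-HPE recursion. Burns and Liang \cite[Lemma 3.3]{BL} view a run of ACG as one inexact proximal step, in their study of a different restart method that has no proximal regularization. Inequalities with two output points also link inner and outer loops in \cite{Lan} and \cite[Lemma 21]{FG}. None of these results is assumed below.

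\subsection{Basic definitions and notation}

For $\varepsilon\ge0$ and $y\in\dom\phi$, we write $v\in\partial_\varepsilon\phi(y)$ when $\phi(u)\ge\phi(y)+\inner{v}{u-y}-\varepsilon$ for all $u\in\R^n$. A point $x$ is a $\bar\varepsilon$-solution of \eqref{eq:main} when $\phi(x)-\phi_*\le\bar\varepsilon$. For differentiable $g$, we set $\ell_g(u;x):=g(x)+\inner{\nabla g(x)}{u-x}$. A difference of two squared distances is affine in $u$: for all $u,p,c,y\in\R^n$,
\begin{equation}\label{eq:affine}
\|u-p\|^2-\|u-c\|^2=2\inner{c-p}{u-y}+\|y-p\|^2-\|y-c\|^2.
\end{equation}

\section{Restart ACG}\label{sec:restart}

This section contains the whole proof. Subsection~\ref{subsec:ACG} establishes the lemma, and Subsections~\ref{subsec:alg} and~\ref{subsec:complexity} apply it to the outer and the inner loop, respectively.

\subsection{An ACG variant and its prox inequality}\label{subsec:ACG}

The subroutine of \cite{L25} minimizes $\psi=g+h$, where $g$ is $\mu$-strongly convex with an $(L+\mu)$-Lipschitz gradient. We state it with the recursion for $\tau_j$ solved explicitly.

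\begin{algorithm}[H]
\caption{Accelerated Composite Gradient}\label{alg:ACG}
\begin{algorithmic}
\REQUIRE $x_0\in\R^n$; set $y_0=x_0$ and $A_0=0$
\FOR{$j=0,1,\ldots$}
\STATE {\bf 1.} With $\tau_j=(1+\mu A_j)/L$, set
\begin{equation}\label{def:tx}
a_j=\frac{\tau_j+\sqrt{\tau_j^2+4\tau_jA_j}}{2},\qquad A_{j+1}=A_j+a_j,\qquad \tx_j=\frac{A_jy_j+a_jx_j}{A_{j+1}};
\end{equation}
\STATE {\bf 2.} Set
\begin{align}
\ty_{j+1}&=\argmin_{u\in\R^n}\left\{\ell_g(u;\tx_j)+h(u)+\frac{L+\mu}{2}\|u-\tx_j\|^2\right\},\label{def:ty}\\
y_{j+1}&\in\Argmin\{\psi(u):u\in\{y_j,\ty_{j+1}\}\},\label{def:y}\\
x_{j+1}&=\frac{1}{1+\mu A_{j+1}}\left((L+\mu)a_j\ty_{j+1}-\frac{LA_ja_j}{A_{j+1}}y_j\right).\label{def:x}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every iteration satisfies a prox inequality. Indeed, let $m_j$ be the optimal value in \eqref{def:ty}. By \eqref{def:y} and the smoothness of $g$, we have $\psi(y_{j+1})\le\psi(\ty_{j+1})\le m_j$. The strong convexity of the objective in \eqref{def:ty}, and then that of $g$, give
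\begin{equation}\label{ineq:m}
m_j+\frac{L+\mu}{2}\|u-\ty_{j+1}\|^2\le\ell_g(u;\tx_j)+h(u)+\frac{L+\mu}{2}\|u-\tx_j\|^2\le\psi(u)+\frac L2\|u-\tx_j\|^2.
\end{equation}
Hence
\begin{equation}\label{ineq:step}
q_j(u):=\psi(y_{j+1})+\frac{L+\mu}{2}\|u-\ty_{j+1}\|^2-\frac L2\|u-\tx_j\|^2\le\psi(u)\qquad\forall u\in\R^n.
\end{equation}
The lemma assumes only \eqref{ineq:step} in place of \eqref{def:ty} and \eqref{def:y}, which is why it will also cover the outer loop.

\begin{lemma}\label{lem:key}
Let $\psi$ be a proper function, $L>0$, $\mu\ge0$, $A_0=0$ and $y_0=x_0$. Suppose that \eqref{def:tx} and \eqref{def:x} hold at each iteration, where $\ty_{j+1}\in\R^n$ and $y_{j+1}\in\dom\psi$ are any points satisfying \eqref{ineq:step}. Then, for every $j\ge1$, we have $A_j\ge(j+1)^2/(4L)$ and
\begin{equation}\label{ineq:run}
\psi(y_j)+\frac{A_j^{-1}+\mu}{2}\|u-x_j\|^2-\frac{A_j^{-1}}{2}\|u-x_0\|^2\le\sum_{i=0}^{j-1}\frac{a_i}{A_j}q_i(u)\le\psi(u)\qquad\forall u\in\R^n.
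\end{equation}
\end{lemma}

\begin{proof}
The choice of $a_j$ in \eqref{def:tx} means that
\begin{equation}\label{eq:a}
La_j^2=(1+\mu A_j)A_{j+1}.
\end{equation}
Thus $A_1=1/L$ and $\sqrt{A_{j+1}}-\sqrt{A_j}\ge a_j/(2\sqrt{A_{j+1}})\ge1/(2\sqrt L)$, which gives the bound on $A_j$.

Fix $j\ge0$ and let
\[
F(u):=A_j\psi(y_j)+\frac{1+\mu A_j}{2}\|u-x_j\|^2+a_jq_j(u),
\]
where $A_0\psi(y_0):=0$ even if $y_0\notin\dom\psi$. The point $\tilde u:=(A_jy_j+a_ju)/A_{j+1}$ satisfies $\tilde u-\tx_j=a_j(u-x_j)/A_{j+1}$. Since $q_j$ has Hessian $\mu I$, it is convex, so $\psi(y_j)\ge q_j(y_j)$ and \eqref{eq:a} yield
\[
F(u)\ge A_{j+1}\left(q_j(\tilde u)+\frac L2\|\tilde u-\tx_j\|^2\right)\ge A_{j+1}\psi(y_{j+1})\qquad\forall u\in\R^n.
\]
Next, $La_j\tx_j-(1+\mu A_j)x_j=LA_ja_jy_j/A_{j+1}$ by \eqref{def:tx} and \eqref{eq:a}, so that
\[
\nabla F(u)=(1+\mu A_{j+1})u-(L+\mu)a_j\ty_{j+1}+\frac{LA_ja_j}{A_{j+1}}y_j\stackrel{\eqref{def:x}}{=}(1+\mu A_{j+1})(u-x_{j+1}).
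\]
The last two displays imply that
\[
F(u)=F(x_{j+1})+\frac{1+\mu A_{j+1}}{2}\|u-x_{j+1}\|^2\ge A_{j+1}\psi(y_{j+1})+\frac{1+\mu A_{j+1}}{2}\|u-x_{j+1}\|^2.
\]
By the definition of $F$, these inequalities telescope. Summing the first $j$ of them and dividing by $A_j$ gives the first inequality in \eqref{ineq:run}. The second follows from \eqref{ineq:step} and $\sum_{i<j}a_i=A_j$.
\end{proof}

\subsection{The algorithm}\label{subsec:alg}

The restart method of \cite{L25} is as follows. We let $x_*$ be the solution of \eqref{eq:main} nearest to $w_0$, so that $d_0=\|w_0-x_*\|$.

\begin{algorithm}[H]
\caption{Restart ACG}\label{alg:restart}
\begin{algorithmic}
\REQUIRE $w_0\in\dom h$ and $\lam>0$; set $z_0=w_0$ and $B_0=0$
\FOR{$k=1,2,\ldots$}
\STATE {\bf 1.} Set
\[
b_k=\frac{\lam+\sqrt{\lam^2+4\lam B_{k-1}}}{2},\qquad B_k=B_{k-1}+b_k,\qquad \tz_k=\frac{B_{k-1}w_{k-1}+b_kz_{k-1}}{B_k};
\]
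\STATE {\bf 2.} Run Algorithm~\ref{alg:ACG} with
\begin{equation}\label{eq:setup}
x_0=\tz_k,\qquad \mu=\frac1\lam,\qquad g=f+\frac{1}{2\lam}\|\cdot-x_0\|^2,\qquad \psi=\phi+\frac{1}{2\lam}\|\cdot-x_0\|^2
\end{equation}
until it provides $(\tw_k,u_k,\eta_k)$ such that
\begin{equation}\label{eq:test}
u_k\in\partial_{\eta_k}\phi(\tw_k),\qquad \|\lam u_k+\tw_k-\tz_k\|^2+2\lam\eta_k\le0.9\|\tw_k-\tz_k\|^2;
\end{equation}
\STATE {\bf 3.} Set $z_k=z_{k-1}-b_ku_k$ and choose $w_k\in\Argmin\{\phi(u):u\in\{w_{k-1},\tw_k\}\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The candidate triples checked in step 2 are described in Subsection~\ref{subsec:complexity}. The rate of the outer loop, which is due to \cite{MS}, does not depend on how they are formed.

\begin{proposition}\label{prop:outer}
For every $k\ge1$, we have $\phi(w_k)-\phi_*\le 2d_0^2/[\lam(k+1)^2]$.
\end{proposition}

\begin{proof}
Let $p_k:=\tz_k-\lam u_k$. We apply Lemma~\ref{lem:key} with $(\phi,1/\lam,0)$ in place of $(\psi,L,\mu)$ and
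\[
(A_k,x_k,y_k)=(B_k,z_k,w_k),\qquad (a_{k-1},\tx_{k-1},\ty_k)=(b_k,\tz_k,p_k).
\]
Step 1 is then \eqref{def:tx}. Since $b_k^2=\lam B_k$, the right-hand side of \eqref{def:x} equals
\[
\frac{b_k}{\lam}\left(p_k-\frac{B_{k-1}}{B_k}w_{k-1}\right)=\frac{b_k}{\lam}\left(\frac{b_k}{B_k}z_{k-1}-\lam u_k\right)=z_k,
\]
as required. Finally, \eqref{ineq:step} holds because \eqref{eq:affine} with $y=\tw_k$, \eqref{eq:test} and $\phi(w_k)\le\phi(\tw_k)$ give
\[
\frac{\|u-p_k\|^2-\|u-\tz_k\|^2}{2\lam}\le\inner{u_k}{u-\tw_k}-\eta_k\le\phi(u)-\phi(w_k).
\]
The lemma with $u=x_*$ now yields $\phi(w_k)-\phi_*\le d_0^2/(2B_k)$ and $B_k\ge\lam(k+1)^2/4$.
\end{proof}

\subsection{Complexity analysis}\label{subsec:complexity}

We now consider one call to ACG, with the data \eqref{eq:setup}. For $j\ge1$, define
\begin{equation}\label{def:triple}
\theta_j:=\frac{\lam}{A_j},\qquad \hat v_j:=\frac{1+\theta_j}{\lam}(x_0-x_j),\qquad \hat\varepsilon_j:=\frac{\theta_j\|y_j-x_0\|^2-(1+\theta_j)\|y_j-x_j\|^2}{2\lam}.
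\end{equation}

\begin{proposition}\label{prop:inner}
If $j\ge1$ and $j+1\ge4\sqrt{\lam L}$, then $(\tw_k,u_k,\eta_k)=(y_j,\hat v_j,\hat\varepsilon_j)$ satisfies \eqref{eq:test}.
\end{proposition}

\begin{proof}
Write $\theta=\theta_j$, $r=y_j-x_0$ and $s=y_j-x_j$. By Lemma~\ref{lem:key}, $\theta\le1/4$. Subtracting $\|u-x_0\|^2/(2\lam)$ from \eqref{ineq:run}, we obtain for every $u\in\R^n$
\begin{equation}\label{ineq:cancel}
\phi(u)\ge\phi(y_j)+\frac{\|r\|^2}{2\lam}+\frac{1+\theta}{2\lam}\left(\|u-x_j\|^2-\|u-x_0\|^2\right)\stackrel{\eqref{eq:affine}}{=}\phi(y_j)+\inner{\hat v_j}{u-y_j}-\hat\varepsilon_j.
\end{equation}
This is the inclusion in \eqref{eq:test}. Taking $u=y_j$ shows that $\hat\varepsilon_j\ge0$, and hence $\|s\|\le\sqrt\theta\|r\|\le\|r\|/2$. Since $\lam\hat v_j+r=(1+\theta)s-\theta r$, expanding the square gives
\begin{equation}\label{eq:residual}
\|\lam\hat v_j+r\|^2+2\lam\hat\varepsilon_j=\theta(1+\theta)\|r-s\|^2\le\frac{5}{16}\cdot\frac94\|r\|^2\le0.9\|r\|^2,
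\end{equation}
which is the inequality in \eqref{eq:test}.
\end{proof}

The candidate used in \cite{L25,L26} has the same $y_j$ and $\hat v_j$, but its error term is $\varepsilon_j:=\psi(y_j)-\Gamma_j(y_j)$, where $\Gamma_j:=\sum_{i<j}a_i\gamma_i/A_j$ and
\[
\gamma_i(u):=m_i-\frac L2\|\ty_{i+1}-\tx_i\|^2+L\inner{\tx_i-\ty_{i+1}}{u-\ty_{i+1}}+\frac\mu2\|u-\ty_{i+1}\|^2.
\]
The next lemma is needed only to cover that choice as well.

\begin{lemma}\label{lem:compare}
Proposition~\ref{prop:inner} remains true with $\varepsilon_j$ in place of $\hat\varepsilon_j$.
\end{lemma}

\begin{proof}
By \eqref{eq:affine}, $\gamma_i=q_i+m_i-\psi(y_{i+1})\ge q_i$, and \eqref{ineq:m} says that $\gamma_i\le\psi$. So $\Gamma_j$ may replace the middle term of \eqref{ineq:run}. The function $\phi_j:=\Gamma_j-\|\cdot-x_0\|^2/(2\lam)$ therefore lies between the two sides of \eqref{ineq:cancel}. It is affine because $\mu=1/\lam$, and two ordered affine functions have the same gradient. Hence $\phi_j=\phi(y_j)+\inner{\hat v_j}{\cdot-y_j}-\varepsilon_j\le\phi$ with $0\le\varepsilon_j\le\hat\varepsilon_j$, which proves the claim.
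\end{proof}

Evaluating the last identity at $x_j$ gives the expression for $\varepsilon_j$ that appears in \cite{L25}. The main theorem is the product of the inner and outer bounds.

\begin{theorem}\label{thm:main}
Let $\bar\varepsilon>0$ and $1/L\le\lam\le d_0^2/\bar\varepsilon$. Then Algorithm~\ref{alg:restart}, with either $(y_j,\hat v_j,\varepsilon_j)$ or $(y_j,\hat v_j,\hat\varepsilon_j)$ as the candidate in step 2, finds a $\bar\varepsilon$-solution of \eqref{eq:main} in a total of at most
\[
\frac{4\sqrt{2L}\,d_0}{\sqrt{\bar\varepsilon}}
\]
ACG iterations.
\end{theorem}

\begin{proof}
The two bounds on $\lam$ ensure that $J:=\lfloor4\sqrt{\lam L}\rfloor$ and $K:=\lfloor\sqrt2d_0/\sqrt{\lam\bar\varepsilon}\rfloor$ are at least $1$. Each call to ACG stops within $J$ iterations by Proposition~\ref{prop:inner} and Lemma~\ref{lem:compare}, and $w_K$ is a $\bar\varepsilon$-solution by Proposition~\ref{prop:outer}. The total is at most $JK\le4\sqrt{2L}\,d_0/\sqrt{\bar\varepsilon}$.
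\end{proof}

\section{Connections with the earlier proofs}

This section identifies the steps of \cite{L25,L26} that are no longer needed, using the numbering of the shorter proof \cite{L26}.

For the outer loop, both papers quote the convergence theory of A-HPE (Theorem 2.5). That theory is a second acceleration argument, in addition to the one they give for ACG. Here acceleration is analyzed once, and Proposition~\ref{prop:outer} only checks the hypotheses of Lemma~\ref{lem:key}.

For the inner loop, they show that two local models have the same regularized minimum (Lemma 2.2(a)). They then prove by one recursion that $x_j$ minimizes $A_j\Gamma_j+\|\cdot-x_0\|^2/2$ (Lemma 2.2(c)), and by another that this minimum is at least $A_j\psi(y_j)$ (Lemma 2.3). These steps are replaced by the single telescoping sum in Lemma~\ref{lem:key}.

To join the loops, \cite{L26} introduces the minimizer $\hat x_j$ of $\Gamma_j$, expresses the residual in \eqref{eq:test} through the model gap $\psi(y_j)-\Gamma_j(\hat x_j)$ (Lemmas 2.6 and 2.7), and estimates that gap (Proposition 2.8). Here neither $\hat x_j$ nor the gap occurs. Inequality \eqref{ineq:run} is already the required inclusion, and the residual is the single square in \eqref{eq:residual}. The resulting bound of $4\sqrt{\lam L}$ iterations per call is the same as in \cite{L26}.

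\section{Concluding remarks}

The optimal complexity of restart ACG follows from the fact that acceleration preserves the prox inequality. The proof also shows that the method can be run without storing a lower model. By the identity in \eqref{eq:residual}, which holds for every $j\ge1$, the restart test with $\hat\varepsilon_j$ reads
\[
\theta_j(1+\theta_j)\|x_j-x_0\|^2\le0.9\|y_j-x_0\|^2.
\]
The revision \cite{L26} contains a further result on variable stepsizes and unfinished calls, and both \cite{L25} and \cite{L26} relate restart ACG to proximal bundle methods. We have not revisited those statements. It would be interesting to know whether a version of Lemma~\ref{lem:key} with additive errors shortens the analysis of accelerated bundle methods in the same way.

\begin{thebibliography}{99}

\bibitem{BTB}
M.~Barr\'e, A.~Taylor, and F.~Bach.
A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives.
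arXiv:2106.15536, 2021.

\bibitem{BT}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
{\em SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem{BL}
M.~X. Burns and J.~Liang.
Improved analysis of restarted accelerated gradient and augmented Lagrangian methods via inexact proximal point frameworks.
arXiv:2602.17878, revision of December 4, 2026.

\bibitem{CJJS}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford.
RECAPP: Crafting a more efficient Catalyst for convex optimization.
arXiv:2206.08627, 2022.

\bibitem{FG}
I.~Fomin and A.~V. Gasnikov.
Saddle-point problems with a low-dimensional block do not need accurate inner solves.
arXiv:2609.32441, 2026.

\bibitem{KMM}
W.~Kong, J.~G. Melo, and R.~D.~C. Monteiro.
FISTA and extensions -- review and new insights.
arXiv:2107.01267, 2021.

\bibitem{Lan}
G.~Lan.
Gradient sliding for composite optimization.
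{\em Mathematical Programming}, 159:201--235, 2016.

\bibitem{L25}
J.~Liang.
Unifying restart accelerated gradient and proximal bundle methods.
arXiv:2501.04165, version of January 7, 2025.

\bibitem{L26}
J.~Liang.
Unifying restarted accelerated gradient and proximal bundle methods.
arXiv:2501.04165, revision of December 25, 2026.

\bibitem{LMH}
H.~Lin, J.~Mairal, and Z.~Harchaoui.
A universal Catalyst for first-order optimization.
{\em Advances in Neural Information Processing Systems}, 28, 2015.

\bibitem{MS}
R.~D.~C. Monteiro and B.~F. Svaiter.
An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods.
{\em SIAM Journal on Optimization}, 23(2):1092--1125, 2013.

\bibitem{Nes}
Y.~Nesterov.
A method for solving the convex programming problem with convergence rate $O(1/k^2)$.
{\em Doklady Akademii Nauk SSSR}, 269:543--547, 1983.

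\bibitem{OC}
B.~O'Donoghue and E.~J. Cand\`es.
Adaptive restart for accelerated gradient schemes.
{\em Foundations of Computational Mathematics}, 15(3):715--732, 2015.

\end{thebibliography}

\end{document}
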